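# An elementary proof of the quadrature error bound for the action of $\varphi$-functions of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the *a priori* bound of Croci and Muñoz-Matute for the error of Gaussian and Clenshaw–Curtis quadrature applied to $\varphi$-functions of matrices. The original argument rests on the convergence theorem for quadrature of functions analytic in a Bernstein ellipse. Ours multiplies out a product of trinomials, applies the triangle inequality, and sums the exponential series. It needs no complex analysis and no optimization. It recovers the theorem with all its constants, improves it by a factor $1-\rho^{-2}$, and covers every rule with nonnegative weights that is exact for quartics. The supergeometric convergence estimate follows from one substitution.

**Keywords:** $\varphi$-functions, exponential integrators, Gaussian quadrature, Clenshaw–Curtis quadrature, error bounds

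## 1. Introduction

Exponential integrators [1] advance a stiff system $u'+Au=f(t,u)$ by applying $\varphi$-functions of multiples of $A$ to vectors. Each of these functions is the integral of a matrix exponential against a monomial. Quadrature is therefore a natural way to evaluate them when exponentials are cheap to apply, as they are for Kronecker sums.

Croci and Muñoz-Matute [2] built an algorithm on this observation. Their main result, Theorem 3.2 in [2], is an explicit error bound from which the algorithm selects its scaling and its number of nodes. They deduce it from Theorem 19.3 in Trefethen's book [3], a general estimate for analytic integrands that goes back to Rabinowitz [4] (see also [5]). Caliari, Cassini and Zivcovich [6] analyze a related algorithm by means of a contour integral for the remainder and the numerical range of the matrix. Both analyses continue the integrand into the complex plane.

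A more elementary technique is available in polynomial approximation. Newman and Rivlin [7] approximated monomials by truncating their Chebyshev expansions, whose coefficients are binomial (see also [8]). Sachdeva and Vishnoi [9] estimated the discarded part with a Chernoff bound and applied the estimate to each term of the exponential series. We borrow this term-by-term strategy.

The contributions of this note are the following:

- We prove Theorem 3.2 of [2] from the exactness of the rules and the signs of their weights alone. No quadrature error theorem is invoked, and the exponential series is the only infinite sum.
- We obtain a slightly smaller bound, and one argument covers all the rules.
- We derive the supergeometric estimate, Corollary 3.3 of [2], under a weaker hypothesis and with a smaller constant.

Section 2 fixes the notation and lists the properties of the rules. Section 3 contains the results, their proof, and a comparison with the original argument. Section 4 gives a small numerical check, and Section 5 concludes.

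## 2. Background

### 2.1. $\varphi$-functions and their approximation via quadrature

Let $A\neq0$ be a square matrix, $b$ a vector and $p\ge0$ an integer. We write $\alpha=\|A\|_\infty$ and $\beta=\|b\|_\infty$. Given nodes $x_\ell\in[0,1]$ and weights $w_\ell$, the quantity of interest and its approximation are

$$
I_{p+1}=\varphi_{p+1}(A)b=\int_0^1\frac{\theta^p}{p!}e^{(1-\theta)A}b\,d\theta,
\qquad
\hat I_{p+1}=\sum_{\ell=1}^{n+1}w_\ell\frac{x_\ell^p}{p!}e^{(1-x_\ell)A}b. \tag{1}
$$

No structure is assumed on $A$. For a scalar function $f$ of $\theta$ we denote the quadrature error by

$$
E(f)=\int_0^1f(\theta)\,d\theta-\sum_{\ell=1}^{n+1}w_\ell f(x_\ell).
$$

### 2.2. Gaussian and Clenshaw–Curtis rules

We say that a rule has *order* $m$ if $E(f)=0$ for every polynomial $f$ of degree less than $m$. We do not require $m$ to be maximal.

The $(n+1)$-point Gauss–Legendre and Clenshaw–Curtis rules have positive weights [10, 11]. The first is exact up to degree $2n+1$. The second interpolates at the nodes $(1+\cos(\ell\pi/n))/2$, $0\le\ell\le n$, so it is exact up to degree $n$. For even $n$ it also integrates $(2\theta-1)^{n+1}$ exactly, by symmetry. The three cases considered in [2] thus correspond to

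$$
m=\begin{cases}
2n+2, & \text{Gaussian quadrature, } n\ge2,\\
n+1, & \text{Clenshaw–Curtis quadrature, } n\ge4,\\
n+2, & \text{Clenshaw–Curtis quadrature, } n\ge4 \text{ even}.
\end{cases} \tag{2}
$$

In each case $m\ge5$.

## 3. New proof

### 3.1. Error bounds

As in [2], we set

$$
g(\rho)=\frac{(\rho+1)^2}{2\rho},\qquad
c_p=\frac1{2^{p+1}p!},\qquad
M(\rho)=c_p\,\beta\,g(\rho)^p e^{\frac12 g(\rho)\alpha}.
$$

**Theorem 3.1.** *Suppose that the rule in (1) has nonnegative weights and order $m\ge5$. Then*

$$
\|I_{p+1}-\hat I_{p+1}\|_\infty\le\frac{144}{35}\,M(\rho)\,\rho^{-m}\qquad\text{for every }\rho\ge1. \tag{3}
$$

*Moreover, the polynomial $P(\rho)=\rho^4+a_3\rho^3+a_2\rho^2+a_1\rho+1$ with*

$$
a_3=-\frac{4(m-p)}{\alpha},\qquad a_2=-2-\frac{8p}{\alpha},\qquad a_1=\frac{4(m-2+p)}{\alpha} \tag{4}
$$

*has a real root $\bar\rho>1$, and*

$$
\|I_{p+1}-\hat I_{p+1}\|_\infty\le\frac{144}{35}\,\frac{M(\bar\rho)\,\bar\rho^{\,2-m}}{\bar\rho^2-1}. \tag{5}
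$$

For the three values of $m$ in (2), the power $\bar\rho^{\,2-m}$ equals $\bar\rho^{-2n}$, $\bar\rho^{1-n}$ and $\bar\rho^{-n}$, respectively, and (4) gives the coefficients listed in [2]. Hence (4)–(5) is exactly Theorem 3.2 of [2], including its refinement for even $n$.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $N=m-2-p$ and suppose that $N+1\ge\frac65\alpha$. Then*

$$
\|I_{p+1}-\hat I_{p+1}\|_\infty
\le c_p\beta\left(\frac{9\alpha}{8(N+1)}\right)^{N}
\le c_p\beta\left(\frac{e\alpha}{2N}\right)^{N}, \tag{6}
$$

*where the last power is read as $1$ if $N=0$.*

Here $N=2n-p$ for Gaussian quadrature. For Clenshaw–Curtis quadrature we take $N=n-p$ if $n$ is even and $N=n-1-p$ if $n$ is odd. Corollary 3.3 of [2] asserts the last bound in (6) when $2n-p$ (Gauss) or $n-p$ (Clenshaw–Curtis) is at least $\frac{1+\sqrt2}{2}\alpha$. Since $\frac{1+\sqrt2}2>\frac65$, this is contained in Corollary 3.2.

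**Proof.** We prove the theorem in three steps and then deduce the corollary. Fix $\rho\ge1$, write $g=g(\rho)$, and substitute $\theta=(1+\cos t)/2$ with $0\le t\le\pi$.

*Step 1: cosines.* The function $\cos kt$ is a polynomial of degree $k$ in $\theta$, so $E(\cos kt)=0$ for $0\le k<m$. For $k\ge m\ge5$, the integral

$$
\int_0^1\cos kt\,d\theta=\frac12\int_0^\pi\cos kt\,\sin t\,dt=\frac{1+(-1)^k}{2(1-k^2)}
$$

has modulus at most $1/35$. The quadrature sum has modulus at most $1$, because the weights are nonnegative and add up to $1$. Therefore

$$
|E(\cos kt)|\le\tfrac{36}{35}\,\rho^{k-m}\qquad\text{for all }k\ge0. \tag{7}
$$

*Step 2: products.* Let $j\ge0$ and $z=e^{\mathrm it}$. Multiplying out gives a finite sum

$$
\theta^p(1-\theta)^j=\Big(\frac{2+z+z^{-1}}4\Big)^{p}\Big(\frac{2-z-z^{-1}}4\Big)^{j}=\sum_{k\in\mathbb Z}\gamma_kz^k=\gamma_0+2\sum_{k\ge1}\gamma_k\cos kt,
$$

where $\gamma_{-k}=\gamma_k$ because both trinomials are invariant under $z\mapsto z^{-1}$. By the triangle inequality, $|\gamma_k|$ is at most the coefficient of $z^k$ in $\big((2+z+z^{-1})/4\big)^{p+j}$. The value of this expression at $z=\rho$ is $(g/2)^{p+j}$. With (7), we get

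$$
\big|E\big(\theta^p(1-\theta)^j\big)\big|\le\frac{72}{35}\,\rho^{-m}\sum_{k\ge1}|\gamma_k|\rho^k\le\frac{72}{35}\,\rho^{-m}\Big(\frac g2\Big)^{p+j}. \tag{8}
$$

*Step 3: summation.* The series of $e^{(1-\theta)A}$ converges uniformly on $[0,1]$, so (8) yields

$$
\|I_{p+1}-\hat I_{p+1}\|_\infty
=\bigg\|\sum_{j\ge0}E\big(\theta^p(1-\theta)^j\big)\frac{A^jb}{p!\,j!}\bigg\|_\infty
\le\frac{72}{35}\,\rho^{-m}\,\frac{(g/2)^p}{p!}\,e^{\frac12g\alpha}\beta
=\frac{144}{35}\,M(\rho)\,\rho^{-m}. \tag{9}
$$

This is (3). Since $P(1)=-8/\alpha<0$ and $P(\rho)\to+\infty$ as $\rho\to\infty$, there is a root $\bar\rho>1$. At any such root, (5) follows from (3) and $\bar\rho^{-2}<(\bar\rho^2-1)^{-1}$. The theorem is proved.

For the corollary, note that $N\ge0$, because $N+1$ is a positive integer. Take $\rho=4(N+1)/\alpha\ge24/5$. Then $g=\frac\rho2(1+\rho^{-1})^2\le\frac34\rho$, whence $g^p\le\rho^p$ and $e^{\frac12g\alpha}\le e^{\frac32(N+1)}\le(9/2)^{N+1}$. Thus (3) gives

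$$
\|I_{p+1}-\hat I_{p+1}\|_\infty\le\frac{648}{35\rho^2}\,c_p\beta\Big(\frac9{2\rho}\Big)^N.
$$

As $648/35<(24/5)^2$, the first inequality in (6) follows. The second holds because $9/8<e/2$. $\qquad\square$

**Remark 3.1.** The weights enter only through the bound $1$ on the quadrature sum of $\cos kt$. For Clenshaw–Curtis quadrature this bound can be seen without knowing that they are positive. At the nodes, $\cos kt$ coincides with $\cos k't$, where $0\le k'\le n$ and $k'\equiv\pm k\pmod{2n}$. The quadrature sum therefore equals $\int_0^1\cos k't\,d\theta$, which lies in $[-1,1]$.

**Remark 3.2.** Steps 1 and 2 are scalar, and the terms of (9) with $p+j<m$ vanish. Hence (3) holds in any vector norm, for any $\alpha,\beta>0$ such that $\|A^jb\|\le\alpha^j\beta$ for all $j\ge\max(0,m-p)$. For nonnormal matrices, such an $\alpha$ may be much smaller than $\|A\|$. Norms of powers are used for the same reason in [12].

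### 3.2. Comparison with the original argument

The proof in [2] has two layers. The first is Theorem 19.3 of [3], which is proved by

1. representing an analytic function by its Chebyshev series;
2. bounding the coefficients by contour integration;
3. bounding the quadrature error for each Chebyshev polynomial;
4. discarding the odd terms by symmetry and summing a geometric series.

The second layer bounds the integrand on a Bernstein ellipse, differentiates the resulting estimate in $\rho$, and applies Descartes' rule of signs to a shifted quartic.

Our Step 1 is item 3. It is classical, and it is the source of the constant $144/35$ in both proofs. Items 1, 2 and 4 and the estimate on the ellipse are all replaced by the finite multiplication in Step 2 and the exponential series. The differentiation is not needed, and the value $P(1)$ replaces the rule of signs.

The saving comes from the choice of the quantity to be bounded. Cauchy's estimate controls each $|\gamma_k|\rho^k$ separately, and adding these estimates costs the factor $(1-\rho^{-2})^{-1}$. Step 2 controls the whole sum $\sum_k|\gamma_k|\rho^k$ at once, by the familiar fact that this weighted $\ell^1$ norm is submultiplicative. Both $\theta$ and $1-\theta$ have norm $g/2$, so the same function $M(\rho)$ appears, with no extra factor.

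**Remark 3.3.** The proof does not use any extremal property of $\bar\rho$, but the one noted in [2] is easily recovered. Let $\beta>0$ and $B(\rho)=M(\rho)\rho^{2-m}/(\rho^2-1)$. For $\rho>1$,

$$
\rho\,\frac{B'(\rho)}{B(\rho)}=\frac\alpha4\Big(\rho-\frac1\rho\Big)+p\,\frac{\rho-1}{\rho+1}-\frac2{\rho^2-1}-m=\frac{\alpha P(\rho)}{4\rho(\rho^2-1)}.
$$

The middle expression is strictly increasing. So $\bar\rho$ is the only root of $P$ in $(1,\infty)$, and it minimizes $B$.

## 4. Numerical results

We check the constants on an example that can be evaluated in closed form. Take the scalar $A=\alpha>0$ with $b=1$ and $p=0$, and put $h=\alpha/2$. The 3-point Gaussian rule and the 5-point Clenshaw–Curtis rule both have order $m=6$. Their errors are, respectively,

$$
e^h\Big(\frac{\sinh h}h-\frac49-\frac59\cosh\big(h\sqrt{3/5}\big)\Big)
\quad\text{and}\quad
e^h\Big(\frac{\sinh h}h-\frac25-\frac8{15}\cosh\frac h{\sqrt2}-\frac1{15}\cosh h\Big).
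$$

For $\rho=24/\alpha$, the bound (3) equals $\frac{72}{35}(\alpha/24)^6\exp(6+\alpha/2+\alpha^2/96)$. In the three cases of Table 1, it is within a factor of ten of the Gaussian error.

| $\alpha$ | Gauss | Clenshaw–Curtis | Bound (3) |
|---|---|---|---|
| 1 | $8.2\times10^{-7}$ | $3.4\times10^{-7}$ | $7.2\times10^{-6}$ |
| 2 | $8.9\times10^{-5}$ | $3.7\times10^{-5}$ | $7.9\times10^{-4}$ |
| 4 | $1.7\times10^{-2}$ | $6.8\times10^{-3}$ | $1.6\times10^{-1}$ |

*Table 1: Quadrature errors for $\varphi_1(\alpha)$ and the bound (3), rounded to two digits.*

## 5. Conclusions

The error bound of [2] follows from a single scalar inequality, (8), summed against the exponential series. That inequality needs only the integral of a cosine and the expansion of a product of trinomials. The gain of $1-\rho^{-2}$ in the bound is slight when $\rho$ is large, so the main benefit is the simplicity of the argument. The proof also applies unchanged to other rules with nonnegative weights and order at least five, such as the Gauss–Lobatto rules with four or more nodes that are used in [6].
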